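# Finite Horizon Q-learning: A Short Proof of Stability and Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite horizon Q-learning estimates the optimal Q-values of a Markov decision process from sampled transitions. Vivek and Bhatnagar established its stability and almost sure convergence by the ordinary differential equation (ODE) method. We prove their theorem by three short calculations on the error recursion. Convexity bounds the error, squaring gives a weighted summability estimate, and cubing turns that estimate into convergence. The proof covers all step-sizes satisfying the Robbins–Monro conditions. It uses no ODE, martingale convergence theorem, maximal inequality or stochastic approximation theorem.

## 1 Introduction

A finite horizon Markov decision process (MDP) models a controller that makes a fixed number of decisions in a random environment. If the transition probabilities are known, dynamic programming computes the optimal Q-values, starting from the last stage. If only samples are available, one can use Q-learning [13]. Vivek and Bhatnagar [11, Theorem 3] showed that the finite horizon version of this algorithm is stable and converges almost surely, even when costs and transitions depend on the stage. Their proof verifies the hypotheses of the Borkar–Meyn theorems [3], including the global asymptotic stability of two ODEs.

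We briefly review other routes to results of this kind. Tsitsiklis [10] analyses Q-learning by comparing the iterates with auxiliary noise recursions over a sequence of shrinking bounds. His theory includes problems in which every policy terminates, and a finite horizon problem takes this form once the stage is added to the state. Regehr and Ayoub [8] give an elementary treatment of the discounted case, in which they construct an auxiliary MDP and quote the almost sure Robbins–Monro theorem. Zhang [14] works from the Robbins–Siegmund theorem. Belomestny et al. [2, Section 4] control the noise by the martingale convergence theorem. Induction over the stages is used for related algorithms by De Asis et al. [5] and by Das and Das [4].

The shortest argument we can assemble from these works carries almost sure convergence backwards from one stage to the next. It needs two lemmas. The first, which rests on a martingale or random series convergence theorem, says that the averaged noise vanishes. The second says that a vanishing perturbation inherited from the next stage has a vanishing effect. We need neither, because our induction carries a different statement: the mean square errors, weighted by the step-sizes, have a finite sum.

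Our contributions are the following.

- We give a self-contained proof of [11, Theorem 3]. It uses two facts from probability: expectations of independent variables multiply, and a nonnegative random series with summable expectations is almost surely finite.
- We obtain stability in a stronger form, with one deterministic bound valid on every sample path.

The individual devices have precedents. Gosavi [7] bounds Q-learning iterates by induction, and Wainwright [12] evaluates the noise at the optimal Q-values. That weighted summability and small increments force convergence is known in optimization; see Alber, Iusem and Solodov [1]. Our use of the cube is a discrete form of the argument for Tao's variant of Barbălat's lemma [9]; see also [6, Section 2]. What we add is the combination of these devices into a direct proof for Q-learning.

Section 2 describes the model, and Section 3 the algorithm. Section 4 contains the proof, and Section 5 concludes.

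## 2 Preliminaries

Let $N\ge1$ be the horizon and $S$ a finite state space. Each state $i$ has a finite nonempty set $A(i)$ of feasible actions. At stage $n<N$, action $a\in A(i)$ leads from $i$ to $j$ with probability $p_n(i,a,j)$, at cost $g_n(i,a,j)$. The terminal cost is $g_N(i)$. We write $\|\cdot\|$ for the maximum norm.

A policy $\pi$ prescribes an action $\pi_k(i)\in A(i)$ for each stage and state. Define

$$
Q_n^\pi(i,a)=E\Big[\sum_{k=n}^{N-1}g_k(s_k,a_k,s_{k+1})+g_N(s_N)\Big],
\qquad Q_n^*(i,a)=\min_\pi Q_n^\pi(i,a),
$$

where $(s_n,a_n)=(i,a)$ and $a_k=\pi_k(s_k)$ for $k>n$. We recall the standard dynamic programming equations.

**Proposition 1.** *The optimal Q-values satisfy $Q_N^*(i,a)=g_N(i)$ and, for $n<N$,*

$$
Q_n^*(i,a)=\sum_{j\in S}p_n(i,a,j)\Big(g_n(i,a,j)+\min_{b\in A(j)}Q_{n+1}^*(j,b)\Big). \tag{1}
$$

*Proof.* Let $\bar Q$ be the solution of these equations, computed backwards from stage $N$. Conditioning on the first transition shows that $Q^\pi$ satisfies the same equations, with the minimum over $b$ replaced by the value at $b=\pi_{n+1}(j)$. (The action at stage $N$ is immaterial.) Backward induction gives $Q^\pi\ge\bar Q$, with equality when every $\pi_k(j)$ minimizes $\bar Q_k(j,\cdot)$. Hence $Q^*=\bar Q$. ∎

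## 3 Finite Horizon Q-learning Algorithm

At iteration $m\ge0$, the algorithm draws a next state $\eta_n^m(i,a)$ with law $p_n(i,a,\cdot)$ for every stage $n<N$ and feasible pair $(i,a)$. The arrays of samples drawn at different iterations are independent. Independence within an iteration is not needed.

The terminal values are $Q_N^m(i,a)=g_N(i)$ for all $m\ge0$. The other initial values $Q_n^0(i,a)$ are arbitrary real numbers; in [11] they are zero. For $n<N$, writing $j=\eta_n^m(i,a)$, the update is

$$
Q_n^{m+1}(i,a)=(1-\alpha_m)Q_n^m(i,a)+\alpha_m\Big(g_n(i,a,j)+\min_{b\in A(j)}Q_{n+1}^m(j,b)\Big). \tag{2}
$$

Our condition on the step-sizes is Assumption 3 of [11].

**Assumption 1.** *The step-sizes $\alpha_m$ are deterministic and positive, with $\sum_m\alpha_m=\infty$ and $\sum_m\alpha_m^2<\infty$.*

**Remark.** The particular step-size printed in [11] is $\lceil 10/(m+1)\rceil$. It equals $1$ for $m\ge9$, so it violates this assumption, and convergence can then fail. For example, take $N=1$, $S=\{0,1\}$, one action, uniform transitions, $g_0=0$ and $g_1(j)=j$. Then $Q_0^m(i,a)\in\{0,1\}$ for $m\ge10$, whereas $Q_0^*(i,a)=1/2$. The intended choice is presumably $1/\lceil(m+1)/10\rceil$. Both this and $10/(m+1)$ satisfy Assumption 1.

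## 4 Proof of Stability and Convergence

Let $e_n^m=\|Q_n^m-Q_n^*\|$ be the error at stage $n$, so that $e_N^m=0$. For a component $(n,i,a)$ with $n<N$, write $j=\eta_n^m(i,a)$ and set

$$
\begin{aligned}
x_m&=Q_n^m(i,a)-Q_n^*(i,a),\\
\xi_m&=g_n(i,a,j)+\min_{b\in A(j)}Q_{n+1}^*(j,b)-Q_n^*(i,a),\\
\delta_m&=\min_{b\in A(j)}Q_{n+1}^m(j,b)-\min_{b\in A(j)}Q_{n+1}^*(j,b).
\end{aligned}
$$

The update (2) becomes

$$
x_{m+1}=(1-\alpha_m)x_m+\alpha_m(\xi_m+\delta_m). \tag{3}
$$

Each $Q^m$ is a function of the finitely many samples drawn before iteration $m$, so it takes finitely many values. Moreover,

$$
E[x_m\xi_m]=0,\qquad |\delta_m|\le e_{n+1}^m. \tag{4}
$$

The equality holds because $\xi_m$ is independent of $x_m$ and has mean zero by (1). The inequality holds because changing each entry of a list by at most $c$ changes its minimum by at most $c$.

We first bound the error by convexity.

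**Proposition 2.** *There is a deterministic constant $K$ such that, for every component, every $m$ and every sample path,*

$$
|x_m|\le K,\qquad |x_{m+1}-x_m|\le 2K\alpha_m. \tag{5}
$$

*Proof.* Choose $m_0$ such that $\alpha_m\le1$ for $m\ge m_0$. The variables $\xi_m$ of all components take values in one finite set independent of $m$. We can therefore choose a constant $B$ that bounds every $|\xi_m|$, and also every $e_n^m$ with $m\le m_0$.

We claim that $e_n^m\le(N-n)B$ for all $n$ and $m$. This is clear if $n=N$ or $m\le m_0$. If it holds for all stages at an iteration $m\ge m_0$, then (3) and (4) give

$$
|x_{m+1}|\le(1-\alpha_m)(N-n)B+\alpha_m\big(B+(N-n-1)B\big)=(N-n)B.
$$

The claim follows by induction on $m$. Thus $K=NB$ bounds both $|x_m|$ and $|\xi_m+\delta_m|$, and (3) gives (5). ∎

Next we square the recursion.

**Lemma 1.** *For every stage $n$, we have $\sum_m\alpha_mE[(e_n^m)^2]<\infty$.*

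*Proof.* The sum is zero for $n=N$. Suppose it is finite at stage $n+1$, and consider a component at stage $n$. By (3), (5) and $2x_m\delta_m\le x_m^2+\delta_m^2$,

$$
\begin{aligned}
x_{m+1}^2-x_m^2&=2\alpha_mx_m(\xi_m+\delta_m-x_m)+(x_{m+1}-x_m)^2\\
&\le\alpha_m\big(2x_m\xi_m+\delta_m^2-x_m^2\big)+4K^2\alpha_m^2.
\end{aligned}
$$

Take expectations, apply (4), and sum over $m$. The left side telescopes, and its partial sums are at least $-x_0^2$. Hence

$$
\sum_m\alpha_mE[x_m^2]\le x_0^2+\sum_m\alpha_mE[(e_{n+1}^m)^2]+4K^2\sum_m\alpha_m^2<\infty.
$$

Since $(e_n^m)^2$ is at most the sum of $x_m^2$ over the finitely many components at stage $n$, this completes the backward induction. ∎

Passing to cubes now gives the main result.

**Theorem 1.** *Under Assumption 1, the iterates (2) have the following properties.*

*(a) $\sup_m\|Q^m\|$ is bounded by a deterministic constant on every sample path.*

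*(b) $Q^m\to Q^*$ almost surely as $m\to\infty$.*

*Proof.* Proposition 2 gives $\|Q^m\|\le\|Q^*\|+K$, which is (a).

For (b), fix a component with $n<N$. By Lemma 1, the nonnegative series $\sum_m\alpha_mx_m^2$ has finite expectation, so it is finite almost surely. Fix a sample path on which it is finite. The identity

$$
u^3-v^3=3v^2(u-v)+(u+2v)(u-v)^2
$$

and the bounds (5) give

$$
\sum_m\big|x_{m+1}^3-x_m^3\big|\le 6K\sum_m\alpha_mx_m^2+12K^3\sum_m\alpha_m^2<\infty.
$$

Therefore $x_m^3$ converges, and so does its real cube root $x_m$. The limit is zero, because $\sum_m\alpha_mx_m^2<\infty$ while $\sum_m\alpha_m=\infty$. There are finitely many components, so (b) follows. ∎

## 5 Conclusions and Future Work

We derived the stability and almost sure convergence of finite horizon Q-learning from the first three powers of the error. Independence of the samples enters only through $E[x_m\xi_m]=0$. The cubed error has absolutely summable increments, which is why no convergence theorem for martingales is needed.

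As in [11], the model is finite and all components share one step-size sequence. Lemma 1 uses the common step-size to pass summability from one stage to the next. It would be useful to find an equally direct argument for asynchronous updates, which are covered by the more general theory of [10].

## References

[1] Ya. I. Alber, A. N. Iusem and M. V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Mathematical Programming* 81 (1998), 23–35.

[2] D. Belomestny, A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin and N. Yudin. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.

[3] V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization* 38 (2000), 447–469.

[4] S. Das and S. Das. Operator-valued Q-learning: compositional Bellman recursions for order-sensitive decision making. arXiv:2611.30255, 2026.

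[5] K. De Asis, A. Chan, S. Pitis, R. S. Sutton and D. Graves. Fixed-horizon temporal difference methods for stable reinforcement learning. *AAAI*, 2020. arXiv:1909.03906.

[6] B. Farkas and S.-A. Wegner. Variations on Barbălat's lemma. *American Mathematical Monthly* 123 (2016). arXiv:1411.1611.

[7] A. Gosavi. Boundedness of iterates in Q-learning. *Systems & Control Letters* 55 (2006), 347–349.

[8] M. T. Regehr and A. Ayoub. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.

[9] G. Tao. A simple alternative to the Barbălat lemma. *IEEE Transactions on Automatic Control* 42 (1997), 698.

[10] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16 (1994), 185–202.

[11] Vivek VP and S. Bhatnagar. Finite horizon Q-learning: stability, convergence, simulations and an application on smart grids. arXiv:2110.15093, 2021.

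[12] M. J. Wainwright. Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

[13] C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning* 8 (1992), 279–292.

[14] S. Zhang. Towards formalizing reinforcement learning theory: a Robbins–Siegmund approach. arXiv:2511.03618, 2025.
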